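# The Speed Limit of Saddle-Point Escape Is Attained Only by Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer starts at a saddle of an $m\times n$ weight matrix, $m\ge n$. The negative curvature has rank one and an unknown direction, the gradients carry Gaussian noise, and the iterates must stay in a spectral-norm ball. We determine how fast the loss can be lowered by any adaptive algorithm, including the leading constant. The answer is $(1+o(1))\log m/\log(1+\kappa^2\varrho)$ steps, where $\varrho$ is the signal-to-noise ratio and $\kappa$ is the mean singular value of the Marchenko–Pastur law. Muon with exact orthogonalization, full weight decay and momentum $(1+\kappa^2\varrho)^{-1/2}$ attains this limit. Conversely, every algorithm that attains it must asymptotically follow that same rule. We also find the exact limit for entrywise optimizers such as AdamW. For square matrices and weak signal it is larger by the factor $256/(9\pi^2)\approx2.88$. The main tool is a formula for the overlap between the hidden direction and an arbitrary adaptively chosen matrix.

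## 1 Introduction

High-dimensional training problems have many saddle points, and the gradient near a saddle is often much smaller than its noise. Classical results show that noisy gradient methods nevertheless escape [1, 2]. They bound the time taken by a given method, up to constants or logarithms.

Muon [3, 4] averages gradients in a momentum buffer and then orthogonalizes the buffer. Long, Gu and Xie [5] study it at a spiked saddle, where the gradient is a low-rank signal plus a noise matrix. They describe an incubation phase followed by locking onto the signal. They argue that Muon escapes in dimension-free time, whereas AdamW needs time polynomial in the dimension.

Their model raises a question that no comparison of two optimizers can answer: **what is the fastest possible way out of a spiked saddle, and which algorithms achieve it?**

The question needs a definition of escape that noise alone cannot meet. The stopping time in [5] is the exit time from a ball, and a long step exits even when there is no curvature. We ask instead that the loss decrease while the iterates remain in the ball. We use the spectral norm, which Muon with weight decay naturally constrains [6, 7].

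**Our Contributions.**

**(1) The exact escape time (Theorem 2).** We prove a sharp threshold over all algorithms, with no restriction on memory or computation. Muon attains it.

**(2) Uniqueness (Theorem 3).** Optimality forces both ingredients of Muon: an exponential moving average with a specific coefficient, and its polar factor.

**(3) The exact cost of entrywise updates (Theorem 4).** The best entrywise optimizer loses an explicit constant factor. In the large-width limit, Newton–Schulz iteration of fixed depth loses at least that factor.

**(4) An overlap formula (Theorem 1).** During incubation, the overlap of any query with the signal is determined to leading order by its inner product with a single noise matrix.

## 2 Related Work

**Lower Bounds for Finding Negative Curvature.** The closest lower bounds are those of Simchowitz, El Alaoui and Recht [8, 9]. For exact matrix–vector queries, they show that the overlap with a planted vector grows at most geometrically. This gives logarithmic query bounds that are tight up to constants. We borrow from them the plan of tracking geometric growth and truncating the likelihood. Our oracle is noisy, and we identify the exact growth rate and the algorithms that achieve it.

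**Optimality of Muon.** The polar factor is the steepest-descent direction for the spectral norm [10]. Zhang and Lin [11] and Tao et al. [12] obtain worst-case rates for finding stationary points that are tight up to constants, and [12] separates Muon from SGD. To our knowledge, no earlier work gives the sharp constant for saddle escape or derives Muon from optimality over all algorithms.

**Random Matrices and Spectral Optimizers.** Paquette et al. [13] derive high-dimensional learning curves for Muon. Xie [14] computes the mean response of the polar factor to a weak signal in Gaussian noise, including the constant $8/(3\pi)$; see also [15]. Lemma 4 is a high-probability form of that computation. Xie concludes that orthogonalization adds unwanted fluctuation near a noisy minimum. At a saddle inside a spectral ball, we find that it is necessary for optimality. Lemma 2 adapts the second-moment method for spiked matrices [16].

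## 3 Theoretical Results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a compact SVD $B=U\Sigma V^\top$, let $\operatorname{polar}(B)=UV^\top$.

Let $m\to\infty$ with $m\ge n$ and $n/m\to y\in(0,1]$. Let $\Pi$ be the limiting singular-value distribution of an $m\times n$ matrix with independent $N(0,1/m)$ entries. Put

$$\kappa=\int x\,d\Pi(x),\qquad \kappa_0=\frac1{1+\sqrt y}.$$

The law $\Pi$ has second moment $1$ and support $[1-\sqrt y,1+\sqrt y]$, so $\kappa_0<\kappa<1$. For $y=1$, we have $\kappa=8/(3\pi)$ and $\kappa_0=1/2$.

### 3.1 Main Theoretical Guarantees

> **Algorithm 1 (Muon with full weight decay).** Given a radius $r$ and momentum $\mu$, set $W_1=0$. With $G_t$ the stochastic gradient at $W_t$, set
> $$B_1=\frac{G_1}{\sqrt{1-\mu^2}},\qquad B_t=\mu B_{t-1}+G_t\ \ (t\ge2),\qquad W_{t+1}=-r\operatorname{polar}(B_t).$$

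This is the update $W_{t+1}=(1-\omega)W_t-\omega r\operatorname{polar}(B_t)$ with $\omega=1$. The weight on $G_1$ starts the noise in the buffer at stationarity.

**Assumption 1 (Spiked Saddle).** The vectors $u\in S^{m-1}$ and $v\in S^{n-1}$ are independent and uniform, and

$$f(W)=-\tfrac\lambda2\,(u^\top Wv)^2,\qquad G_t=\nabla f(W_t)-\sigma Z_t .$$

The $Z_t$ are independent matrices of independent standard Gaussians. An *optimizer* chooses $W_t$ as any measurable function of $G_1,\dots,G_{t-1}$ and an independent seed. It may depend on $m,n,\lambda,\sigma,r$. The signal-to-noise ratio

$$\varrho=\frac{\lambda^2r^2}{\sigma^2m}$$

may vary with $m$, subject to $e^{-o(m)}\le\varrho\le O(1)$.

Normalize by setting $\theta=uv^\top$, $w_t=W_t/r$, $a_t=u^\top w_tv$ and $g_t=\sqrt{\varrho m}\,a_t$. The optimizer then observes

$$Y_t=-G_t/\sigma=g_t\theta+Z_t .$$

Define the accumulated signal energy and the accumulated noise by

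$$\gamma_t=\sum_{j\le t}g_j^2,\qquad N_t=\sum_{j\le t}g_jZ_j .$$

**Theorem 1 (Overlap Formula).** *Suppose all queries satisfy $\|w_j\|\le1$. Let $w$ be any function of the seed and $Y_1,\dots,Y_t$ with $\|w\|\le1$. Then*

$$\big|\,mn\,u^\top wv-\langle w,N_t\rangle\,\big|\le2\|N_t\|^2+\mathcal E,\qquad \mathbb E\,\mathcal E^2\le Cm^3(1+\varrho t)^3,$$

*where $C$ is an absolute constant.*

**Definition 1 (Stopping Times).** For $\varepsilon\in(0,1)$, the *escape time* $\tau_\varepsilon$ is the first $t$ such that $f(W_t)\le-\varepsilon^2\lambda r^2/2$ and $\|W_j\|\le r$ for all $j\le t$. The *incubation time* $\zeta$ is the first $t$ with $\gamma_t>K:=m/\log m$. Both are infinite if no such $t$ exists. For $k>0$, put

$$T_k=\frac{\log m}{\log(1+k^2\varrho)} .$$

**Theorem 2 (Sharp Escape Threshold).** *Fix $\delta\in(0,1)$.*

**(I)** *For every optimizer and every $\varepsilon\in(0,1)$,*
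$$\mathbb P\big(\tau_\varepsilon\le(1-\delta)T_\kappa\big)\to0 .$$

**(II)** *There is $\varepsilon_0>0$, depending only on $y$, such that Algorithm 1 with $\mu=(1+\kappa^2\varrho)^{-1/2}$ satisfies*
$$\mathbb P\big(\tau_{\varepsilon_0}\le(1+\delta)T_\kappa\big)\to1$$
*for every fixed $u,v$. If the momentum is raised to $1$ after step $\lceil(1+\delta/2)T_\kappa\rceil$, the same holds with any $\varepsilon<1$ in place of $\varepsilon_0$.*

**Theorem 3 (Uniqueness).** *Suppose that, for some $\varepsilon\in(0,1)$, an optimizer satisfies $\mathbb P(\tau_\varepsilon\le(1+\delta)T_\kappa)\to1$ for every $\delta>0$. Let $\mu=(1+\kappa^2\varrho)^{-1/2}$, and let $\xi_t\in\{\pm1\}$ be the sign of $u^\top W_tv$. For every $\eta>0$, all but $o_{\mathbb P}(T_\kappa)$ of the times $t\le T_\kappa$ satisfy*

$$\Big\|\,\xi_{t+1}W_{t+1}+r\operatorname{polar}\Big(\sum_{j\le t}\mu^{t-j}\xi_jG_j\Big)\Big\|_F^2\le\eta\,nr^2 .$$

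**Remark 1.** The signs cannot be removed. Since $f$ is even, querying $-W$ and negating the answer is equivalent to querying $W$. The scale $nr^2$ is the squared Frobenius norm of a Muon iterate.

Call an optimizer *entrywise* if every entry of $W_t$ is the same function of that entry's past gradients and of its own i.i.d. seed. This includes SGD with momentum, signSGD, Lion and AdamW, with arbitrary deterministic schedules.

**Theorem 4 (Entrywise Updates and Fixed-Depth Newton–Schulz).** *Fix $\delta,\varepsilon\in(0,1)$. Then $\mathbb P(\tau_\varepsilon\le(1-\delta)T_{\kappa_0})\to0$ in each of the following cases.*

**(a)** *The optimizer is entrywise.*

**(b)** *We have $\varrho\ge1/m$, and the optimizer is*
$$W_1=B_0=0,\qquad B_t=\mu_tB_{t-1}+G_t,\qquad W_{t+1}=(1-\omega_t)W_t-\alpha_t\,p(B_t/\|B_t\|_F).$$
*Here $p$ is a fixed odd polynomial with $p'(0)\ne0$, applied to singular values. The schedules $\mu_t,\omega_t\in[0,1]$ and $\alpha_t\ge0$ are deterministic.*

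*The bound in (a) is sharp. For every $\delta>0$ there are $\varepsilon>0$ and an instance of SGD with weight decay such that $\mathbb P(\tau_\varepsilon\le(1+\delta)T_{\kappa_0})\to1$.*

Case (b) contains the five-step algorithm analyzed in [5].

### 3.2 Technical Overview

**The Lower Bound.** For most of the incubation phase, Theorem 1 gives $a_{t+1}\approx\langle w_{t+1},N_t\rangle/mn$. The matrix $N_t$ is a matrix Brownian motion at time $\gamma_t$, so its nuclear norm is about $\kappa n\sqrt{m\gamma_t}$. Hence $|a_{t+1}|$ is at most about $\kappa\sqrt{\gamma_t/m}$. The energy therefore grows by a factor of at most about $1+\kappa^2\varrho$ per step, and escape requires energy $m^{1-o(1)}$.

**The Case of Equality.** Maximal growth forces $\pm w_{t+1}$ to be close to the polar factor of $N_t$. It also forces the weights $|g_j|$ in $N_t$ to grow geometrically. After normalization, $N_t$ is then a momentum buffer.

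**The Upper Bound.** Given the noise, Muon reduces to a monotone scalar recursion. The recursion expands distances near zero by about $\sqrt{1+\kappa^2\varrho}$ per step, and its initial value has size $m^{-1/2}$.

## 4 Explicit Rates

For $d\times d$ matrices with $\varrho\to0$, the thresholds are as follows.

| Class | Optimal escape time |
|---|---|
| All optimizers (attained by Muon) | $(1+o(1))\,\dfrac{9\pi^2}{64}\,\dfrac{\sigma^2}{\lambda^2r^2}\,d\log d$ |
| Entrywise optimizers (approached by SGD) | $(1+o(1))\,4\,\dfrac{\sigma^2}{\lambda^2r^2}\,d\log d$ |

The ratio is $256/(9\pi^2)$. If the noise instead has operator norm of order one, then $\sigma^2\asymp1/d$, and both times are $\Theta(\log d)$ for fixed $\lambda,r$. So under Definition 1 no optimizer is dimension-free, and the advantage of orthogonalization is a constant factor.

## 5 Limitations and Open Problems

**Noise and Geometry.** We treat isotropic Gaussian noise and rank-one curvature. Theorem 2(I) remains a worst-case lower bound for any larger class of problems, and for the smaller Frobenius ball of radius $r$. We do not determine the sharp thresholds in those settings.

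**Practical Variants.** Attainment is proved for the exact polar factor, full weight decay and tuned momentum. We do not determine how much Newton–Schulz depth suffices.

**Finite Width.** The thresholds are asymptotic, and we report no experiments. Theorem 4(b) concerns widths at which the polynomial is nearly linear on the normalized noise. For the standard five-step polynomial this means $\sqrt n\gg485$, beyond current layer widths.

## 6 Conclusion

Escape from a noisy rank-one saddle in a spectral ball has an exact speed limit, set by the nuclear norm of a Gaussian matrix. Muon reaches it, and every algorithm that reaches it asymptotically orthogonalizes the same moving average of its gradients.

## A Proof of Theorem 1: The Overlap Formula

Let $\mathcal F_t$ be generated by the seed, $u,v$ and $Z_1,\dots,Z_t$. Then $w_t$ and $g_t$ are $\mathcal F_{t-1}$-measurable. Put $s=\varrho m$ and $L=1+\varrho t$, so that $st\le mL$. The argument is an integration by parts in the posterior, as in the van Trees inequality.

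**Step 1: The Posterior.** Condition on the seed and $Y_1,\dots,Y_t$. This fixes $w_1,\dots,w_t,w$. The posterior density of $(u,v)$ on $S^{m-1}\times S^{n-1}$ is proportional to $e^\ell$, where

$$\ell=\sum_{j\le t}\big(g_j\,u^\top Y_jv-\tfrac12g_j^2\big),\qquad g_j=\sqrt s\,u^\top w_jv .$$

Regard $g_j$, $Z_j=Y_j-g_juv^\top$ and $N=N_t$ as polynomials in $(u,v)$. Let

$$P=I-uu^\top,\qquad Q=I-vv^\top,\qquad J=\sqrt s\sum_j(u^\top Z_jv)\,w_j .$$

The spherical gradients of $\ell$ are

$$\nabla_u\ell=P(N+J)v,\qquad \nabla_v\ell=Q(N+J)^\top u .$$

**Step 2: A Vector Field.** Let $A=w^\top PN=\sum_jg_j\,w^\top PY_j$. Define the tangent field $V$ and the function $S$ by

$$V=(nPwv,\ QAv),\qquad S=\operatorname{div}V+\langle V,\nabla\ell\rangle .$$

For a constant vector $x$ and a constant matrix $A_0$,

$$\operatorname{div}_u(Px)=-(m-1)u^\top x,\qquad \operatorname{div}_v(QA_0v)=\operatorname{tr}A_0-n\,v^\top A_0v .$$

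The matrix $A$ depends on $v$ only through the $g_j$. Differentiating them adds $\langle w,H\rangle$ to the divergence, where

$$H=\sqrt s\sum_j(PZ_jv)(u^\top w_jQ).$$

The term $-n\,v^\top Av$ in the divergence cancels against part of $\langle nPwv,\nabla_u\ell\rangle$. What remains is

$$S=-n(m-1)\,u^\top wv+\langle w,PN\rangle+\langle w,H\rangle+n\,v^\top w^\top PJv+u^\top(N+J)QAv. \tag{1}$$

Now use $\|A\|\le\|N\|$, $\|w\|_F\le\sqrt n$ and $|\langle w,N-PN\rangle|\le\|N\|$. Together with $2ab\le a^2+b^2$, these give the inequality of the theorem with

$$\mathcal E=|S|+n+1+\sqrt n\,\|H\|_F+n\|Jv\|+\|J^\top u\|^2 .$$

**Step 3: The Martingale Terms.** At the true $(u,v)$, the sums $H$, $Jv$ and $J^\top u$ are $\mathcal F_t$-martingales. Orthogonality of increments and Burkholder's inequality give

$$\mathbb E\|H\|_F^2\le mst,\qquad \mathbb E\|Jv\|^2\le st,\qquad \mathbb E\|J^\top u\|^4\le C(st)^2 .$$

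Thus all terms other than $|S|$ contribute at most $Cm^3L^2$ to $\mathbb E\mathcal E^2$.

**Step 4: The Divergence Term.** Since $Se^\ell=\operatorname{div}(e^\ell V)$, integration by parts gives

$$\mathbb ES^2=-\mathbb E\langle V,\nabla S\rangle\le\mathbb E\big[\|V\|_\infty\|\nabla S\|_\infty\big],$$

where the suprema are over the two spheres. Define

$$\Lambda=\sup_{x_1,\dots,x_4\text{ unit}}\Big|\sqrt s\sum_j(x_1^\top w_jx_2)(x_3^\top Y_jx_4)\Big|,\qquad R=\Lambda+mL .$$

Then $\|\ell\|_\infty\le R$ and $\|V\|_\infty\le R$.

The functions $\ell$, $V$ and, by (1), $S$ are polynomials of bounded degree. Along a great circle they are trigonometric polynomials of bounded degree. Bernstein's inequality states that a trigonometric polynomial $F$ of degree $k$ satisfies $\|F'\|_\infty\le k\|F\|_\infty$. Hence $\|\nabla\ell\|_\infty\le CR$ and $\|\operatorname{div}V\|_\infty\le CmR$. It follows that $\|S\|_\infty\le CR^2$, and a further application gives $\|\nabla S\|_\infty\le CR^2$. Therefore $\mathbb ES^2\le C\,\mathbb ER^3$.

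To bound $\Lambda$, write $Y_j=g_j\theta+Z_j$ at the true $(u,v)$. The signal contributes at most $st$. For fixed $x_1,\dots,x_4$, the noise contribution is a martingale with conditionally Gaussian increments and total variance at most $st$. Restricting each $x_i$ to a $1/8$-net loses at most a factor $2$ and leaves at most $17^{4m}$ quadruples. A union bound gives

$$\mathbb E\Lambda^3\le C(st+\sqrt{mst})^3\le C(mL)^3 .$$

So $\mathbb ES^2\le Cm^3L^3$. ∎

## B Formal Lemmas and Proofs of Theoretical Results

Constants may depend on $y$, on the upper bound for $\varrho$ and on fixed parameters. "With high probability" means with probability tending to one. For fixed $k>0$ we have $T_k\asymp\varrho^{-1}\log m=e^{o(m)}$.

For the lower bounds and for Theorem 3, replace all queries by zero from the first time the optimizer leaves the ball. This does not change $\tau_\varepsilon$, and it ensures $\|w_t\|\le1$.

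We use three standard facts.

**(F1)** Suppose an $m\times n$ matrix has independent centered entries $x_{ij}$ of variance $1/m$, and that $n^{-1}\sum_{i,j}\mathbb E[x_{ij}^2;|x_{ij}|>\eta]\to0$ for every $\eta>0$. Then its singular-value distribution converges to $\Pi$ in probability [17, Theorem 3.10].

**(F2)** For a standard Gaussian matrix $Z$ and fixed $\eta>0$, with probability at least $1-e^{-cm}$ the quantities
$$\frac{\|Z\|}{\sqrt m},\qquad \frac{\|Z\|_*}{n\sqrt m},\qquad \frac{\|Z\|_F}{\sqrt{mn}}$$
are within $\eta$ of $1+\sqrt y$, $\kappa$ and $1$, respectively.

**(F3)** For uniform $u$ and $\|x\|\le1$, we have $\mathbb P(|u^\top x|\ge\eta)\le2e^{-m\eta^2/2}$.

### B.1 Statements and Proofs of Supporting Lemmas

**Lemma 1 (Accumulated Noise).** *Fix $\eta>0$. With high probability, for all $t<\zeta$,*

$$\|N_t\|\le3\sqrt{m(1+\gamma_t)},\qquad \|N_t\|_*\le(\kappa+\eta)\,n\sqrt{m(1+\gamma_t)},\qquad \|N_t\|_F\le(1+\eta)\sqrt{mn(1+\gamma_t)} .$$

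*Proof.* Generate the noise from a matrix Brownian motion $\mathcal B$ by setting $Z_t=(\mathcal B(\gamma_t)-\mathcal B(\gamma_{t-1}))/g_t$. When $g_t=0$, use an independent Gaussian matrix instead. Since $g_t$ is predictable, the strong Markov property shows that this gives the correct law. Moreover $N_t=\mathcal B(\gamma_t)$.

For any norm, Lévy's inequality gives $\mathbb P(\sup_{x\le j}|\mathcal B(x)|>b)\le2\,\mathbb P(|\mathcal B(j)|>b)$. Apply (F2) and a union bound over $j=1,\dots,m$. ∎

Let $\mathbb P_0$ be the law under which $Y_t=Z_t$ for all $t$. Let $\tilde{\mathbb P}$ be the law under which $g_t$ is replaced by $\tilde g_t=g_t\mathbf 1\{t<\zeta\}$. With the same noise, the true and truncated experiments produce the same queries $w_1,\dots,w_\zeta$.

**Lemma 2 (Incubation Is Invisible).** *Let $T=e^{o(m)}$.*

**(a)** *The laws of the seed and $Y_1,\dots,Y_T$ under $\tilde{\mathbb P}$ and $\mathbb P_0$ have total variation distance $o(1)$.*

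**(b)** *With high probability, $\tau_\varepsilon>\min(\zeta,T)$.*

*Proof.* Given $\theta$, the likelihood ratio is

$$\mathcal L_\theta=\exp\sum_{t\le T}\big(\tilde g_t\langle\theta,Y_t\rangle-\tfrac12\tilde g_t^2\big),$$

and $\sum_t\tilde g_t^2\le K$. The product $\mathcal L_\theta\mathcal L_{\theta'}$ equals a mean-one exponential martingale times $\exp(\langle\theta,\theta'\rangle\sum_t\tilde g_t\tilde g'_t)$. Hence

$$\mathbb E_0\,\mathcal L_\theta\mathcal L_{\theta'}\le e^{K|\langle\theta,\theta'\rangle|}.$$

We have $2|\langle\theta,\theta'\rangle|\le(u^\top u')^2+(v^\top v')^2$. The even moments of a spherical coordinate are at most those of a Gaussian with the same variance. Averaging over independent $\theta,\theta'$ therefore gives

$$\mathbb E_0(\mathbb E_\theta\mathcal L_\theta)^2\le(1-K/m)^{-1/2}(1-K/n)^{-1/2}\to1 .$$

This proves (a).

Under $\mathbb P_0$ the queries are independent of $u$. By (F3), the event $\max_{t\le T}|a_t|\ge\varepsilon$ has probability at most $2Te^{-m\varepsilon^2/2}$. By Cauchy–Schwarz, its probability under $\tilde{\mathbb P}$ is at most $(2Te^{K-m\varepsilon^2/2})^{1/2}$, which tends to zero. This proves (b). ∎

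For $t\ge0$, define

$$\Gamma_t=\gamma_t+\log^4m,\qquad q_t=\frac{\sqrt m\,a_{t+1}}{\sqrt{\Gamma_t}},\qquad c_t=\frac{\langle w_{t+1},N_t\rangle}{n\sqrt{m\Gamma_t}} .$$

These definitions give

$$\Gamma_{t+1}=(1+\varrho q_t^2)\,\Gamma_t,\qquad \log(\Gamma_\zeta/\Gamma_0)\ge\log m-5\log\log m, \tag{2}$$

the second whenever $\zeta<\infty$.

**Lemma 3 (Growth of the Energy).** *Let $T\asymp\varrho^{-1}\log m$ be an integer. Sums below are over $t<\min(\zeta,T)$.*

**(a)** $\sum(q_t-c_t)^2=o_{\mathbb P}(T)$.

**(b)** *Fix $k>0$. Suppose that, for every $\eta>0$, only $o_{\mathbb P}(T)$ of these times have $|c_t|>k+\eta$. Then $\sum(q_t^2-k^2)_+=o_{\mathbb P}(T)$. If also $T\le(1-\delta)T_k$, then $\zeta>T$ with high probability.*

**(c)** *The hypothesis of (b) always holds for $k=\kappa$.*

*Proof.* Apply Theorem 1 with $w=w_{t+1}$, and call its error $\mathcal E_t$. On the event of Lemma 1, for $t<\zeta$,

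$$|q_t-c_t|\le\frac{2\|N_t\|^2+\mathcal E_t}{n\sqrt{m\Gamma_t}}\le\frac{C}{\sqrt{\log m}}+\frac{C\,\mathcal E_t}{m^{3/2}\log^2m} .$$

For $t\le T$ we have $\mathbb E\mathcal E_t^2\le Cm^3\log^3m$. Markov's inequality gives (a).

On the same event, $|c_t|\le\|N_t\|_*/(n\sqrt{m\Gamma_t})\le\kappa+\eta$. This gives (c) and shows that the $c_t$ are bounded. The first claim of (b) now follows from (a).

Finally, $\log(1+\varrho q^2)\le\log(1+\varrho k^2)+\varrho(q^2-k^2)_+$. Summing gives

$$\log\big(\Gamma_{\min(\zeta,T)}/\Gamma_0\big)\le(1-\delta)\log m+o_{\mathbb P}(\log m).$$

By (2), this rules out $\zeta\le T$ with high probability. ∎

**Lemma 4 (Slope of the Polar Factor).** *Let $\Xi$ have independent $N(0,1/m)$ entries. Fix $\theta=uv^\top$ and put $h(\beta)=\langle\theta,\operatorname{polar}(\Xi+\beta\theta)\rangle$. Then $h$ is nondecreasing. For every $\eta>0$ there are $b,c>0$ such that, for large $m$ and with probability at least $1-e^{-cm}$,*

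$$h(\beta)-h(\beta')\ge(\kappa-\eta)(\beta-\beta')-e^{-cm}\qquad(-b\le\beta'\le\beta\le b),$$

*and $|h(\beta)|\le\eta$ for $|\beta|\le\eta/2$.*

*Proof.* The function $h$ is a subgradient of the convex function $\beta\mapsto\|\Xi+\beta\theta\|_*$, so it is nondecreasing.

*The slope at zero.* Let $x_1,\dots,x_n$ be the singular values of $\Xi$. Let $\alpha\in\mathbb R^m$ and $\phi\in\mathbb R^n$ be the coordinates of $u$ and $v$ in the full singular bases. By rotation invariance, we may take $\alpha,\phi$ independent, uniform on their spheres, and independent of the $x_i$. Set $x_i=\phi_i=0$ for $n<i\le m$.

The Hessian formula for the nuclear norm gives, for any $\iota>0$,

$$h'(0)=\sum_{i\le n,\ i<j\le m}\frac{(\alpha_i\phi_j-\alpha_j\phi_i)^2}{x_i+x_j}\ \ge\ \Psi:=\sum_{i\le n,\ i<j\le m}\frac{(\alpha_i\phi_j-\alpha_j\phi_i)^2}{x_i+x_j+\iota} .$$

The function $\Psi$ is $C/\iota$-Lipschitz in $(\alpha,\phi)$, and

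$$\mathbb E[\Psi\mid x]=\frac1{mn}\sum_{i\le m,\ j\le n,\ i\ne j}\frac1{x_i+x_j+\iota}$$

is a $C\iota^{-2}n^{-1/2}$-Lipschitz function of $\Xi$ in Frobenius norm. By spherical and Gaussian concentration and (F1), $\Psi$ lies within any fixed distance of

$$I_\iota=y\iint\frac{d\Pi(x)\,d\Pi(x')}{x+x'+\iota}+(1-y)\int\frac{d\Pi(x)}{x+\iota}$$

with probability at least $1-e^{-cm}$.

We claim that $I_\iota\uparrow\kappa$ as $\iota\downarrow0$. For $F(z)=\int(x^2+z^2)^{-1}d\Pi(x)$, the Marchenko–Pastur equation reads

$$1-z^2F=(1-y)F+yz^2F^2 .$$

Apply $\frac2\pi\int_0^\infty dz$. The three kernels

$$\frac{x^2}{x^2+z^2},\qquad \frac1{x^2+z^2},\qquad \frac{z^2}{(x^2+z^2)(x'^2+z^2)}$$

become $x$, $1/x$ and $1/(x+x')$. This proves the claim; when $y=1$ the middle term is absent. Hence $\mathbb P(h'(0)<\kappa-\eta)\le e^{-c_1m}$ for some $c_1>0$.

*Nearby values of $\beta$.* The likelihood ratio of $\Xi+\beta\theta$ to $\Xi$ has second moment $e^{m\beta^2}$. For $|\beta|\le b:=\sqrt{c_1/2}$, Cauchy–Schwarz gives

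$$\mathbb P\big(h'(\beta)<\kappa-\eta\big)\le e^{-c_1m/4}.$$

By Fubini and Markov, the set of such $\beta\in[-b,b]$ has Lebesgue measure at most $e^{-cm}$, with probability at least $1-e^{-cm}$. Since $h$ is nondecreasing, $h(\beta)-h(\beta')\ge\int_{\beta'}^\beta h'$. This proves the slope bound.

Finally, $\operatorname{polar}(\Xi)v$ is uniform on the sphere. By (F3) and the same change of measure, $\mathbb P(|h(\pm\eta/2)|>\eta)\le\sqrt2\,e^{-m\eta^2/8}$. Monotonicity gives the last assertion. ∎

**Lemma 5 (Independent Entries Cannot Fill the Ball).** *Let $A$ be an $m\times n$ matrix with i.i.d. entries, whose law may depend arbitrarily on $m$. For every $\eta>0$,*

$$\mathbb P\big(\|A\|\le1,\ \|A\|_F>(\kappa_0+\eta)\sqrt n\big)\to0 .$$

*Proof.* Suppose the probability stays bounded below along a subsequence. Condition on all entries lying in $[-1,1]$. This preserves the i.i.d. structure and does not decrease the probability. Let $x$ denote an entry.

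First, $m\,\mathbb P(|x|>b)\to0$ for every $b>0$. Otherwise, along a further subsequence, each row would have more than $b^{-2}$ entries exceeding $b$ in size, with probability bounded below. The rows are independent, so $\|A\|>1$ would hold with high probability.

Second, $\operatorname{Var}\|A\|_F^2\le\mathbb E\|A\|_F^2$, and $\|A\|\le1$ implies $\|A\|_F^2\le n$. Chebyshev's inequality gives $m\,\mathbb Ex^2=O(1)$ and $\|A\|_F^2/n=m\,\mathbb Ex^2+o_{\mathbb P}(1)$. The same inequality applied to $\mathbf 1^\top A\mathbf 1/\sqrt{mn}$ gives $\mathbb Ex=O(1/m)$.

Pass to a subsequence on which $m\operatorname{Var}x\to\varsigma^2$. The event in the statement forces $\varsigma\ge\kappa_0+\eta$. The first observation gives the condition in (F1), and centering is a rank-one perturbation. Hence $\|A\|\ge\varsigma(1+\sqrt y)-o_{\mathbb P}(1)$. This exceeds $1$ with high probability, a contradiction. ∎

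### B.2 Proof of Theorem 2

**Part I.** Take $T=\lfloor(1-\delta)T_\kappa\rfloor$. Lemma 3(b) and (c) give $\zeta>T$ with high probability. Lemma 2(b) then gives $\tau_\varepsilon>T$. ∎

**Part II.** We write $k=\kappa$, because Steps 1–3 will be reused with another value of $k$. Let

$$\mu=(1+k^2\varrho)^{-1/2},\qquad \nu=\sqrt{1-\mu^2}=k\mu\sqrt\varrho .$$

**Step 1: A Scalar Recursion.** Put $X_t=-\nu B_t/(\sigma\sqrt m)$. Then

$$X_1=Z_1/\sqrt m,\qquad X_{t+1}=\mu X_t+\nu Y_{t+1}/\sqrt m,\qquad w_{t+1}=\operatorname{polar}(X_t).$$

Let $\bar\Xi_t$ solve the same recursion with $Z$ in place of $Y$. Each $\bar\Xi_t$ has independent $N(0,1/m)$ entries. Define

$$\beta_1=\langle Z_1,\theta\rangle/\sqrt m,\qquad \Xi_t=\bar\Xi_t-\mu^{t-1}\beta_1\theta .$$

The sequence $(\Xi_t)$ is independent of $\beta_1\sim N(0,1/m)$. With $h_t(\beta)=\langle\theta,\operatorname{polar}(\Xi_t+\beta\theta)\rangle$, we have

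$$X_t=\Xi_t+\beta_t\theta,\qquad a_{t+1}=h_t(\beta_t),\qquad \beta_{t+1}=\mu\big(\beta_t+k\varrho\,h_t(\beta_t)\big). \tag{3}$$

Choose $\eta\in(0,1/4)$ with $(\frac12-\eta)(1+\frac\delta4)>\frac12$. Apply Lemma 4 to each $\bar\Xi_t$, take a union bound, and use $\beta_1=o_{\mathbb P}(1)$. We obtain constants $b_0\ge b_1>0$, with $b_0$ depending only on $y$, such that with high probability the following hold for all $t\le2T_k$:

- On $[-b_0,b_0]$, the increments of $h_t$ have slope at least $\frac34k$, up to an additive error $e^{-cm}$.
- On $[-b_1,b_1]$, they have slope at least $(1-\eta)k$, up to the same error.
- $|h_t(0)|\le kb_1/13$.

This event depends only on $(\Xi_t)$. Condition on a sequence for which it holds. The first and third properties and monotonicity give

$$\operatorname{sign}(\beta)\,h_t(\beta)\ge\tfrac23k\min(|\beta|,b_0)\qquad\text{for }|\beta|\ge b_1. \tag{4}$$

**Step 2: Leaving the Origin.** Let $t_1=\lceil(1+\delta/4)T_k\rceil$. Consider two initial values whose orbits under (3) stay in $[-b_1,b_1]$ through time $t_1$. The orbits remain ordered. Since $1+(1-\eta)x\ge(1+x)^{1-\eta}$, their distance $d_t$ satisfies

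$$d_{t+1}\ge(1+k^2\varrho)^{1/2-\eta}\,d_t-Ce^{-cm}.$$

Iterating and using $d_{t_1}\le2b_1$ gives

$$d_1\le Cm^{-(1/2-\eta)(1+\delta/4)}+Ct_1e^{-cm}=o(m^{-1/2}).$$

So all such initial values lie in an interval of length $o(m^{-1/2})$. The variable $\beta_1$ misses this interval with high probability. Hence $|\beta_t|>b_1$ for some $t\le t_1$.

**Step 3: Amplification.** Once $|\beta_t|\ge b_1$, (3) and (4) give

$$|\beta_{t+1}|\ge(1+k^2\varrho)^{1/6}\min(|\beta_t|,b_0).$$

Thus $|\beta_t|$ reaches $b_0$ within $O(1/\varrho)=o(T_k)$ further steps and stays at least $b_0$. At $t_0=\lceil(1+\delta/2)T_k\rceil$ we therefore have $|\beta_{t_0}|\ge b_0$, and $|a_{t_0+1}|\ge\varepsilon_0:=\frac23kb_0$. Every iterate lies in the ball, so the first assertion follows.

**Step 4: Every $\varepsilon<1$.** Use momentum $1$ after $t_0$, and keep the normalization of $X_t$. After $j$ more steps, the noise part $\bar\Xi_{t_0+j}$ has entry variance $\varsigma_j^2/m$, where $\varsigma_j^2=1+j\nu^2$. The signal evolves by $\beta_{t+1}=\beta_t+\nu\sqrt\varrho\,a_{t+1}$.

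The polar factor is scale invariant. So with high probability, for all $j\le T_k$, we have $\|\Xi_{t_0+j}\|\le3\varsigma_j$, and (4) holds for the matrix $\Xi_{t_0+j}/\varsigma_j$. Since $k\sqrt\varrho\ge\nu$, induction gives

$$|\beta_{t_0+j}|\ge b_0\big(1+\tfrac23j\nu^2\big)\ge b_0\varsigma_j .$$

In particular, $|\beta_{t_0+j}|\ge\frac23b_0\varsigma_j^2$.

With $P,Q$ as in Appendix A, any matrix $\Xi$ satisfies

$$\|\Xi-P\Xi Q\|_*\le2\|\Xi\|,\qquad \|P\Xi Q+\beta\theta\|_*=\|P\Xi Q\|_*+|\beta| .$$

By convexity,

$$\beta\,\langle\theta,\operatorname{polar}(\Xi+\beta\theta)\rangle\ge\|\Xi+\beta\theta\|_*-\|\Xi\|_*\ge|\beta|-4\|\Xi\| .$$

Hence $|a_{t_0+j+1}|\ge1-18/(b_0\varsigma_j)$. This exceeds $\varepsilon$ after $j=O(1/\varrho)=o(T_k)$ steps. ∎

### B.3 Proof of Theorem 3

Let $T=\lfloor T_\kappa\rfloor$. Lemma 3 bounds $\zeta$ from below. Lemma 2(b), with horizon $2T$, and the hypothesis bound it from above. Together they give $\zeta=(1+o_{\mathbb P}(1))T$ and $\zeta<\tau_\varepsilon<\infty$ with high probability. So it suffices to treat times $t<\zeta$, at which no query has been replaced by zero.

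We say that an $o(\cdot)$ estimate holds *at most times* if, for each fixed tolerance, it fails at only $o_{\mathbb P}(T)$ of these times.

**Step 1: The Growth Rate Is Constant.** By concavity,

$$\log(1+\varrho q^2)\le\log(1+\varrho\kappa^2)+\frac{\varrho\,(q^2-\kappa^2)}{1+\varrho\kappa^2} .$$

Summing over $t<\zeta$ and using (2) gives $\sum(q_t^2-\kappa^2)\ge-o_{\mathbb P}(T)$. Lemma 3(b), with horizon $2T$, bounds the positive parts. Therefore

$$\sum_{t<\zeta}|q_t^2-\kappa^2|=o_{\mathbb P}(T). \tag{5}$$

Since $\xi_{t+1}q_t=|q_t|$, Lemma 3(a) gives $\xi_{t+1}c_t=\kappa+o(1)$ at most times.

**Step 2: The Accumulated Noise Is a Momentum Buffer.** Put

$$\hat N_t=N_t/\sqrt{\Gamma_t},\qquad \mu_t=(1+\varrho q_t^2)^{-1/2},\qquad \nu_t=\sqrt{1-\mu_t^2},\qquad \nu=\sqrt{1-\mu^2}.$$

Then $\hat N_0=0$ and

$$\hat N_{t+1}=\mu_t\hat N_t+\nu_t\,\xi_{t+1}Z_{t+1}.$$

Define $M_0=0$ and $M_{t+1}=\mu M_t+\nu\,\xi_{t+1}Z_{t+1}$. The signs are predictable, so $M_t$ has independent $N(0,1-\mu^{2t})$ entries.

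Let $D_t=\hat N_t-M_t$. Expanding the square gives

$$\mathbb E\big[\|D_{t+1}\|_F^2\mid\mathcal F_t\big]=\mu_t\mu\|D_t\|_F^2+(\mu_t-\mu)\big(\mu_t\|\hat N_t\|_F^2-\mu\|M_t\|_F^2\big)+mn(\nu_t-\nu)^2 .$$

We have $2|\mu_t-\mu|\le\varrho|q_t^2-\kappa^2|$ and $(\nu_t-\nu)^2\le\varrho|q_t^2-\kappa^2|$. If $\|\hat N_t\|_F^2$ and $\|M_t\|_F^2$ are at most $2mn$, it follows that

$$\mathbb E\big[\|D_{t+1}\|_F^2\mid\mathcal F_t\big]\le\mu\|D_t\|_F^2+2mn\varrho\,|q_t^2-\kappa^2|. \tag{6}$$

Fix $\eta'>0$. Let $\zeta'$ be the first $t$ at which $t\ge\min(\zeta,2T)$, or one of the two norm bounds fails, or $\sum_{j\le t}|q_j^2-\kappa^2|>\eta'T$. This is a bounded stopping time. By Lemma 1, (F2) and (5), it equals $\zeta$ with high probability. Summing (6) and using $D_0=0$ gives

$$(1-\mu)\,\mathbb E\sum_{t<\zeta'}\|D_t\|_F^2\le2mn\varrho\,\eta'T .$$

Since $1-\mu\ge c\varrho$ and $\eta'$ is arbitrary, $\|D_t\|_F=o(\sqrt{mn})$ at most times.

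**Step 3: The Query Is the Polar Factor.** Let

$$\hat B_t=-\frac{\nu}{\sigma\sqrt m}\sum_{j\le t}\mu^{t-j}\xi_jG_j .$$

By Cauchy–Schwarz, $\|\hat B_t-M_t/\sqrt m\|_F\le\sqrt{\gamma_t/m}=o(1)$ for $t<\zeta$. Also $\mu^{2t}=o(1)$ at most times. Hence, at most times, the singular-value distribution of $\hat B_t$ is $o(1)$-close to $\Pi$, and $\|\hat B_t\|_*=(\kappa+o(1))n$.

Write $w=\xi_{t+1}w_{t+1}$. Steps 1 and 2 and the bound $\|w\|_F\le\sqrt n$ give $\langle w,\hat B_t\rangle=(\kappa+o(1))n$ at most times. Take an SVD $\hat B_t=\sum_ix_i\mathbf u_i\mathbf v_i^\top$. Since $\|w\|\le1$,

$$\sum_ix_i\|w\mathbf v_i-\mathbf u_i\|^2\le2\big(\|\hat B_t\|_*-\langle w,\hat B_t\rangle\big)=o(n).$$

Each $\|w\mathbf v_i-\mathbf u_i\|$ is at most $2$, and $\Pi$ has no atom at zero. Therefore

$$\|w-\operatorname{polar}(\hat B_t)\|_F^2=\sum_i\|w\mathbf v_i-\mathbf u_i\|^2=o(n)$$

at most times. Multiplying by $r^2$ proves the theorem. ∎

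### B.4 Proof of Theorem 4

Let $T=\lfloor(1-\delta)T_{\kappa_0}\rfloor$ and fix $\eta>0$. Call $t$ *bad* if $\|w_t\|\le1$ and $\|w_t\|_F>(\kappa_0+\eta)\sqrt n$. A query replaced by zero is never bad.

**Step 1: Bad Times Are Rare under Pure Noise.** We show that $\max_{t\le T}\mathbb P_0(t\text{ is bad})\to0$. In case (a), each iterate has i.i.d. entries under $\mathbb P_0$, so Lemma 5 applies.

In case (b), each $B_j$ is a positive multiple of a standard Gaussian matrix $Z^{(j)}$, and corresponding entries of these matrices are nonnegatively correlated. Here $T=O(m\log m)$. With high probability, for all $j\le T$,

$$\|Z^{(j)}\|\le3\sqrt m,\qquad \big|\|Z^{(j)}\|_F-\sqrt{mn}\big|\le\log m .$$

On this event, in operator norm,

$$\sqrt{mn}\;p(B_j/\|B_j\|_F)=p'(0)Z^{(j)}+O\big(m^{-1/2}\log m\big).$$

The iterate $-W_t$ is a combination of the matrices $p(B_j/\|B_j\|_F)$ with a deterministic nonnegative coefficient vector $b$. So $\sqrt{mn}\,W_t$ is the sum of two terms:

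- a centered i.i.d. Gaussian matrix with entry variance at least $p'(0)^2\|b\|_2^2$;
- an error of operator norm $O(\|b\|_1m^{-1/2}\log m)=O(\|b\|_2\log^{3/2}m)$.

Unless $b=0$, (F2) gives $\|W_t\|_F/(\sqrt n\,\|W_t\|)\to\kappa_0$ in probability, uniformly in $t\le T$. If $b=0$, then $W_t=0$. This proves the claim in case (b).

**Step 2: The Lower Bound.** By Markov's inequality, only $o_{\mathbb P}(T)$ times are bad under $\mathbb P_0$. By Lemma 2(a), the same is true under $\tilde{\mathbb P}$, and hence in the true experiment for $t\le\min(\zeta,T)$.

If $t<\zeta$ and $t+1$ is not bad, Lemma 1 gives

$$|c_t|\le\frac{\|w_{t+1}\|_F\,\|N_t\|_F}{n\sqrt{m\Gamma_t}}\le(\kappa_0+\eta)(1+\eta).$$

Lemma 3(b) with $k=\kappa_0$ gives $\zeta>T$ with high probability. Lemma 2(b) then gives $\tau_\varepsilon>T$.

**Step 3: Sharpness.** Choose $k<\kappa_0$ close enough to $\kappa_0$ that $(1+\delta/2)T_k\le(1+\delta)T_{\kappa_0}$. In the proof of Theorem 2(II), replace the query by $w_{t+1}=kX_t$. After the first step this reads

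$$W_{t+1}=\mu W_t-\frac{rk\nu}{\sigma\sqrt m}\,G_t ,$$

which is SGD with weight decay.

Recursion (3) holds with $h_t(\beta)=k\beta+k\langle\theta,\Xi_t\rangle$. This function has the three properties in Step 1 of that proof for any fixed $b_0=b_1>0$. By Step 2 of that proof, the first time $t_*$ with $|\beta_{t_*}|>b_1$ is at most $\lceil(1+\delta/4)T_k\rceil$ with high probability.

Since $\varrho$ is bounded, $|\beta_t|\le Cb_1$ for $t\le t_*$. By (F2),

$$\|w_{t+1}\|\le k\big(1+\sqrt y+o(1)+Cb_1\big)\le1$$

for these $t$, provided $b_1$ is small enough. Finally, (4) gives $|a_{t_*+1}|\ge\frac23kb_1$. Taking $\varepsilon=\frac23kb_1$ completes the proof. ∎
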